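# A DETERMINISTIC ALGORITHM FOR MINIMIZING A NONDECREASING SUPERMODULAR SET FUNCTION AND ITS EXACT PERFORMANCE GUARANTEE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a nonnegative nondecreasing supermodular function of steepness $\theta<1$, given by a value oracle, over the $p$-element subsets of an $n$-element set. For every $q<p$ we give a deterministic algorithm with guarantee
$$1+\frac{\theta}{1-\theta}\cdot\frac{p-q}{p}\Big(1-\frac1{p-q}\Big)^{p-q},$$
with no $\varepsilon$-loss. It uses $n^{q+1}p^{O(1)}$ evaluations and is strongly polynomial for fixed $q$ and rational values. For fixed $p$, $0<\theta<1$ and $q\le p-2$, any smaller guarantee needs $\Omega(n^{q+2})$ evaluations, even with randomization. We also come within a factor $1+\varepsilon$ of the guarantee for $q=0$ deterministically, with $O(n\varepsilon^{-3}\log^3(p/\varepsilon))$ evaluations.

**AMS Subject Classification:** 90C27, 68W25

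**Key Words:** supermodular set function, steepness, performance guarantee, strongly polynomial algorithm, query complexity

## 1. Introduction and Concepts

Let $I=\{1,\dots,n\}$, and let $f:2^I\to\mathbb R_{\ge0}$ be nondecreasing and supermodular, so that $f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq I$. The function is given by a value oracle. For an integer $1\le p<n$ we study the problem
$$\min\{f(X): X\subseteq I,\ |X|=p\},\tag{1}$$
and we denote an optimal solution by $X^*$. For $x\in X$ put $d_x(X)=f(X)-f(X-x)$. The *steepness* of $f$ is
$$\theta=\max_{x:\ d_x(I)>0}\frac{d_x(I)-d_x(\{x\})}{d_x(I)},$$
with $\theta=0$ if $f$ is constant. Throughout we assume $\theta<1$ and write $\kappa=\theta/(1-\theta)$.

Il'ev [7] and Il'ev and Linker [8] analysed greedy algorithms for supermodular minimization in terms of steepness. Zhe, Zhang, Wang and He [15] proved the guarantee
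$$\frac1{1-\varepsilon}\Big[1+\frac{\theta}{(1-\theta)^2}\Big]$$
for local search on (1).

Stronger results have since been obtained by maximizing the sum of a submodular and a linear function. Sviridenko, Vondrák and Ward [13] reach $1+\kappa/e$, up to an arbitrarily small error term, with a randomized algorithm. They also show that the constant $1/e$ is optimal for polynomially many evaluations. Their statement concerns nonincreasing functions, and taking complements turns that setting into (1). Feldman [3] simplified their algorithm. Buchbinder and Feldman [1] gave a deterministic algorithm for such sums (see also Li [9]), but it has an error term $\varepsilon$ and its number of evaluations is exponential in $1/\varepsilon$. The same dependence occurs in Terao's recent deterministic nearly linear algorithm for submodular maximization [14]. These algorithms handle arbitrary matroids, whereas we treat only the constraint in (1).

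We determine the best guarantee for (1) exactly, for each $p$ and each exponent of $n$ in the number of evaluations. Put
$$\beta_r=\Big(1-\frac1r\Big)^r,\qquad \rho_q=1+\kappa\,\frac{p-q}{p}\,\beta_{p-q}\quad(0\le q\le p-1).$$
For $\theta>0$ we have $1+\kappa/e>\rho_0>\rho_1>\dots>\rho_{p-1}=1$. The results are as follows.

- A deterministic algorithm attains $\rho_q$ with $n^{q+1}p^{O(1)}$ evaluations, without knowing $\theta$. For fixed $q$ and rational values it is strongly polynomial (Theorems 1 and 2).
- For $p\ge2$, the guarantee $(1+\varepsilon)\rho_0$ is attained deterministically with $O(n\varepsilon^{-3}\log^3(p/\varepsilon))$ evaluations, whatever the value of $\theta<1$ (Theorem 3).
- For fixed $p$, $0<\theta<1$ and $q\le p-2$, every guarantee below $\rho_q$ needs $\Omega(n^{q+2})$ evaluations (Theorem 4).

Thus the limiting constant $1/e$ is that of [13]. What is new is a guarantee strictly below $1+\kappa/e$ for every $p$ and $\theta>0$, its deterministic and strongly polynomial attainment, and the matching bound at every level $q$.

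Our starting point is the distorted greedy algorithm of Harshaw, Feldman, Ward and Karbasi [6]. That algorithm may skip steps, so it does not handle the constraint $|X|=p$. If skipping is forbidden, its analysis breaks down when it selects a cheap element of $X^*$. We let the distortion depend on a fractional guess of which of the $p$ cheapest elements lie in $X^*$. A run then yields either a good solution or a hyperplane separating the guess from the truth.

Buchbinder, Naor and Wajc [2] use such an "approximate or separate" alternative in a randomized algorithm with an $\varepsilon$-loss. Partial enumeration and the shape of our hard instances come from Nemhauser and Wolsey [12], who found the corresponding trade-off for submodular maximization without a linear term. Adding a linear term to a hard instance is an idea from [13].

Section 2 contains the lemmas, Section 3 the algorithms, and Section 4 the lower bound.

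We write $X+x$ and $X-x$ for $X\cup\{x\}$ and $X\setminus\{x\}$. For a vector $w$ we put $w(X)=\sum_{x\in X}w(x)$. For a set function $h$ we put $h(x\mid X)=h(X+x)-h(X)$, which is $0$ when $x\in X$. We use the convention $0^0=1$.

## 2. Properties of Supermodular Set Functions and Greedy Chains

Define
$$w(x)=d_x(I),\qquad h(X)=f(\emptyset)+w(X)-f(X).\tag{2}$$

**Lemma 1.** *The function $h$ is nondecreasing and submodular, and $h(\emptyset)=0$. For all $X\subseteq I$ we have $w(X)\le(1+\kappa)f(X)$ and $h(X)\le\kappa f(X)$.*

**Proof.** Let $x\notin X$. By supermodularity, $d_x(X+x)$ is nondecreasing in $X$, and
$$(1-\theta)w(x)\le d_x(\{x\})\le d_x(X+x)\le w(x).$$
So $h(x\mid X)=w(x)-d_x(X+x)$ is nonincreasing in $X$ and lies in $[0,\theta w(x)]$. Summation gives $h(X)\le\theta w(X)$. Hence $f(X)\ge(1-\theta)w(X)$, and both inequalities follow. $\square$

In the rest of this section, $h$ is any nondecreasing submodular function with $h(\emptyset)=0$, and $w$ is any real vector. Let $B$ consist of $p$ elements of smallest weight $w$. A *guess* is a vector $y\in[0,1]^B$, extended by zero outside $B$.

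The *greedy chain* for $y$ is a sequence $\emptyset=T_0\subset T_1\subset\dots\subset T_p=S$. Put
$$\gamma(k,m)=1-(1-1/m)^k,\qquad s_1=\gamma(p,p)=1-\beta_p.$$
For $i=1,\dots,p$ do the following.

(a) Set $k_i=p-i+1$, $\ m_i=p-y(T_{i-1})$, $\ c_i=k_i/m_i$, and
$$\alpha_i=\frac{s_i}{\gamma(k_i,m_i)}\Big(1-\frac1{m_i}\Big)^{k_i-1},\qquad t_i(x)=w(x)-\alpha_i\,h(x\mid T_{i-1}).$$

(b) Choose $x_i\notin T_{i-1}$ and a number $g_i\le\min_{x\notin T_{i-1}}t_i(x)$. Set $T_i=T_{i-1}+x_i$.

(c) Set $\delta_i=c_i-c_{i+1}$ and $s_{i+1}=s_i-\alpha_i\delta_i$. Here $c_{i+1}$ is computed from $T_i$ as in (a), and $c_{p+1}=0$.

The *error* of the chain is $E=\sum_i(t_i(x_i)-g_i)$. The chain is *exact* if each $x_i$ minimizes $t_i$ outside $T_{i-1}$ and $g_i=t_i(x_i)$; then $E=0$. For $y=0$ the $\alpha_i$ are the weights $(1-1/p)^{p-i}$ of [6].

Note that $m_i\ge k_i\ge1$, so $0\le c_i\le1$. For $i<p$ we have $m_ic_i=k_i$ and $(m_i-y_{x_i})c_{i+1}=k_i-1$. For $i=p$ we have $m_p\delta_p=1$. Therefore
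$$m_i\delta_i+y_{x_i}c_{i+1}=1,\qquad 0\le\delta_i\le\frac1{m_i},\qquad\sum_{i=1}^p\delta_i=c_1=1.\tag{3}$$

**Lemma 2.** *We have $s_{p+1}=0$, and for $1\le i\le p$,*
$$0\le\alpha_i\le1,\qquad m_i\delta_i\alpha_i+s_{i+1}\le1.$$

**Proof.** We show by induction that $0\le s_i\le\gamma(k_i,m_i)$ for $i\le p$, and obtain the claims along the way. The case $i=1$ is clear.

Assume the bound for $i$, and drop the index from $k_i,m_i,\delta_i$. Put $\lambda=s_i/\gamma(k,m)\in[0,1]$ and $b=(1-1/m)^{k-1}$. Then $\alpha_i=\lambda b\in[0,1]$. Since $\gamma(k,m)=1-b+b/m$, (3) gives
$$s_{i+1}=\lambda\Big[1-b+b\Big(\frac1m-\delta\Big)\Big]\ge0\tag{4}$$
and
$$m\delta\alpha_i+s_{i+1}=\lambda\Big[1-b+\frac bm+(m-1)\delta b\Big]\le\lambda\le1.$$
If $k=1$, then $b=1$ and $\delta=1/m$, so $s_{p+1}=0$.

Now let $k\ge2$ and $m'=m_{i+1}\in[m-1,m]$. Put
$$\xi=\frac1{m'}-\frac1m,\qquad u=\frac{m\xi}{m-1}.$$
Then $1/m-\delta=(k-1)\xi$ and $0\le u\le(m-1)^{-2}\le1$. As $k\le m$, we also have $1+(k-1)u\le m/(m-1)$. Hence
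$$(1-u)^{k-1}\le\frac1{1+(k-1)u}=1-\frac{(k-1)u}{1+(k-1)u}\le1-(k-1)\xi.$$
Since $(1-1/m)(1-u)=1-1/m'$, equation (4) yields
$$s_{i+1}\le1-b\,[1-(k-1)\xi]\le1-b(1-u)^{k-1}=\gamma(k-1,m').\qquad\square$$

Because $\alpha_i\ge0$, we have $t_i\le w$. One of the $i$ lightest elements lies outside $T_{i-1}$, so
$$g_i\le\text{the $i$-th smallest weight}\le w(x)\qquad\text{for all }x\notin B.\tag{5}$$
To each chain we attach the vector $\sigma\in\mathbb R^B$ given by
$$\sigma_x=\sum_{i:\ x\in T_{i-1}}\delta_i\,(g_i-w(x)).$$
The next lemma is the key inequality.

**Lemma 3.** *Let $O\subseteq I$ with $|O|=p$, and let $v\in\{0,1\}^B$ be the indicator vector of $O\cap B$. Every greedy chain for $y$ satisfies*
$$w(S)-h(S)\le w(O)-(1-\beta_p)h(O)+\sigma\cdot(v-y)+E.$$

**Proof.** Define affine functions of $u\in\mathbb R^B$ by
$$L_i(u)=p\,g_i-\alpha_ih(T_{i-1})-\sum_{x\in T_{i-1}\cap B}u_x\,(g_i-w(x)),\qquad L=\sum_{i=1}^p\delta_iL_i.$$
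Then $L(y)=L(v)+\sigma\cdot(v-y)$. We bound $L(v)$ from above and $L(y)$ from below.

Monotonicity and submodularity give $h(O)\le h(T_{i-1})+\sum_{x\in O}h(x\mid T_{i-1})$. So
$$w(O)-\alpha_ih(O)\ge\sum_{x\in O}t_i(x)-\alpha_ih(T_{i-1}).$$
If $x\notin T_{i-1}$, then $t_i(x)\ge g_i$ by (b). If $x\in T_{i-1}\setminus B$, then $t_i(x)=w(x)\ge g_i$ by (5). If $x\in T_{i-1}\cap B$, then $t_i(x)=g_i-(g_i-w(x))$. Therefore $w(O)-\alpha_ih(O)\ge L_i(v)$. The $\delta_i$ are nonnegative with sum $1$, and $\sum_i\delta_i\alpha_i=s_1-s_{p+1}=1-\beta_p$. Thus
$$L(v)\le w(O)-(1-\beta_p)h(O).$$

Next put $H_j=h(x_j\mid T_{j-1})\ge0$ and $E_j=t_j(x_j)-g_j\ge0$. Then $g_j=w(x_j)-\alpha_jH_j-E_j$, and
$$L_i(y)=m_ig_i-\alpha_i\sum_{j<i}H_j+\sum_{j<i}y_{x_j}w(x_j).$$
We have $\sum_{i>j}\delta_i=c_{j+1}$ and $\sum_{i>j}\delta_i\alpha_i=s_{j+1}$. Collecting terms,
$$L(y)=\sum_j(m_j\delta_j+y_{x_j}c_{j+1})\,w(x_j)-\sum_j(m_j\delta_j\alpha_j+s_{j+1})\,H_j-\sum_jm_j\delta_jE_j.$$
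By (3) and Lemma 2, this is at least $w(S)-h(S)-E$. $\square$

It remains to choose guesses so that $\sigma\cdot(v-y)\le0$ for at least one of them, although $v$ is unknown. Consider any deterministic procedure that returns a vector $\sigma(y)\in\mathbb R^p$ on input $y\in[0,1]^p$. Say that the call at $y$ *settles* $v\in\{0,1\}^p$ if $\sigma(y)\cdot(v-y)\le0$.

**Lemma 4.** *One can choose calls adaptively and deterministically so that every $v\in\{0,1\}^p$ is settled by some call, in either of the following ways:*

1. *with $O(p^2)$ calls, if the time spent choosing them is not restricted;*
2. *if the answers are rational, with $p^{O(1)}$ calls at rational points of encoding length $p^{O(1)}$, and $p^{O(1)}$ further arithmetic operations on numbers of polynomial length.*

**Proof.** For part 1, let $V$ be the set of unsettled vertices. By the centerpoint theorem [10], there is a point $y$ in the convex hull of $V$ such that every closed halfspace containing $y$ contains at least $|V|/(p+1)$ points of $V$. The call at $y$ settles at least that many. Initially $|V|=2^p$, so $O(p^2)$ calls suffice.

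For part 2 we use two published results.

*Ellipsoid method* [5, Theorem 6.4.1]. Given a strong separation oracle for a polyhedron $P\subseteq\mathbb R^p$ and a bound on its facet complexity, a deterministic algorithm finds a point of $P$ or asserts that $P$ is empty. If the length of the oracle's answers is bounded by a fixed polynomial in the length of the questions, the running time is polynomial in $p$ and the facet complexity bound.

*Frank–Tardos rounding* [4]. Given $a\in\mathbb Q^p$ and a positive integer $N$, one can find $\bar a\in\mathbb Z^p$ with $\|\bar a\|_\infty\le2^{4p^3}N^{p(p+2)}$ such that $a\cdot b$ and $\bar a\cdot b$ have the same sign for all $b\in\mathbb Z^p$ with $\|b\|_1<N$. This takes a number of arithmetic operations polynomial in $p$ and $\log N$, on numbers of polynomial length.

Each one-point polytope $\{v\}$ with $v\in\{0,1\}^p$ has facet complexity $O(p)$. Run the ellipsoid method with this bound, and answer a question $y$ as follows.

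- If $y\notin[0,1]^p$, return a violated inequality of the cube.
- Otherwise call the procedure at $y$. If $\sigma(y)=0$, stop, since every vertex is settled. If not, let $M$ be the least common denominator of the entries of $y$, round $\sigma(y)$ to $\bar\sigma$ with $N=pM+1$, and return the separating direction $-\bar\sigma$.

The length of an answer is bounded by a fixed polynomial in the length of $y$. Cut the run off at the polynomial time bound that holds for the polytopes $\{v\}$. If it outputs a vertex of the cube, make one more call at that vertex.

Suppose some $v$ is never settled. For every called $y$, the vector $M(v-y)$ is integral with $\ell_1$-norm less than $N$, so $\bar\sigma\cdot(v-y)>0$. Thus all answers given are correct for $P=\{v\}$. They extend to a separation oracle for $\{v\}$ by using coordinate directions at all other points different from $v$. The method therefore outputs $v$ within the time bound. But the final call, at $y=v$, settles $v$, which is a contradiction. $\square$

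## 3. The Approximation Algorithm and its Performance Guarantee

Fix $0\le q\le p-1$ and put $r=p-q$. Algorithm $A_q$ is as follows.

**Step i.** Compute the weights $w(x)$ in (2). From now on each value of $h$ costs one evaluation of $f$.

**Step ii.** For every $Q\subseteq I$ with $|Q|=q$, consider the ground set $I\setminus Q$, the weights $w$, the function $h_Q(X)=h(X\cup Q)-h(Q)$ and the cardinality $r$. Apply Lemma 4, in dimension $r$, to the procedure that builds an exact greedy chain for $y$ and returns its vector $\sigma$. Ties are broken by index. Record $Q\cup S$ for every chain built.

**Step iii.** Return a recorded set $\bar X$ that minimizes $w(\bar X)-h(\bar X)$.

**Theorem 1.** *Let $f$ be nonnegative, nondecreasing and supermodular, with steepness $\theta<1$. Then $A_q$ returns a set $\bar X$ of size $p$ with*
$$f(\bar X)\le\Big[1+\frac{\theta}{1-\theta}\cdot\frac{p-q}{p}\Big(1-\frac1{p-q}\Big)^{p-q}\Big]f(X^*).$$
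*More generally, for any real weights $w$ and any nondecreasing submodular $h$ with $h(\emptyset)=0$, Steps ii and iii give*
$$w(\bar X)-h(\bar X)\le w(O)-h(O)+\frac rp\,\beta_r\,h(O)\qquad\text{whenever }|O|=p.\tag{6}$$

**Proof.** Order $O$ greedily, each time taking an element with the largest increment of $h$. By submodularity the increments are nonincreasing. So the set $Q$ of the first $q$ elements has $h(Q)\ge\frac qph(O)$, that is,
$$h_Q(O\setminus Q)\le\frac rp\,h(O).$$

Consider Step ii for this $Q$, and let $B$ be the set of $r$ lightest elements of $I\setminus Q$ used there. By Lemma 4, some call settles the indicator vector of $(O\setminus Q)\cap B$. By Lemma 3 with $E=0$, the chain of that call satisfies
$$w(S)-h_Q(S)\le w(O\setminus Q)-h_Q(O\setminus Q)+\beta_r\,h_Q(O\setminus Q).$$
Adding $w(Q)-h(Q)$ to both sides proves (6).

Now take $w,h$ from (2) and $O=X^*$. Adding $f(\emptyset)$ to (6) gives $f(\bar X)\le f(X^*)+\frac rp\beta_rh(X^*)$. By Lemma 1, $h(X^*)\le\kappa f(X^*)$. $\square$

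**Theorem 2.** *If $f$ is rational-valued, $A_q$ can be carried out with $n^{q+1}p^{O(1)}$ evaluations and arithmetic operations, on numbers of length polynomial in $n$ and in the length of the values of $f$. In particular, it is strongly polynomial for fixed $q$. If only evaluations are counted, $O(n^{q+1}p^3)$ suffice, for any real-valued $f$.*

**Proof.** There are at most $n^q$ sets $Q$, and one exact chain takes $O(np)$ evaluations. Part 1 of Lemma 4 now gives the last claim.

For the first claim use part 2, so that each guess $y$ has length $p^{O(1)}$. The numbers $m_i,c_i,\delta_i$ then have length $p^{O(1)}$. By (4), $s_{i+1}$ is $s_i$ times a number of length $p^{O(1)}$. Hence all $s_i$ and $\alpha_i$ have length $p^{O(1)}$. The numbers $t_i(x)$ and $\sigma_x$ are linear combinations of $p^{O(1)}$ values of $f$ with coefficients of such length. $\square$

**Remark.** Theorem 1 has two further consequences, with the running time of Theorem 2.

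First, let $F$ be nonnegative, nonincreasing and supermodular, as in the $p$-median problem, and suppose that $X\mapsto F(I\setminus X)$ has steepness $\theta<1$. Taking complements, we minimize $F$ over $p$-element sets within the factor $1+\kappa\beta_{n-p}$.

Second, let $G$ be nonnegative, nondecreasing and submodular with curvature $c$, so that $G(x\mid I-x)\ge(1-c)G(x\mid\emptyset)$ for all $x$. Put $w(x)=-G(x\mid I-x)$ and $h=G-G(\emptyset)+w$. Then $h$ is nondecreasing and submodular, and $h\le cG$. So (6) maximizes $G$ over $p$-element sets within the factor $1-c\frac rp\beta_r>1-c/e$ (for $c>0$).

If a factor $1+\varepsilon$ is allowed, Lemma 4 can be replaced by a standard multiplicative update (entropic mirror descent), and the chains can be built by lazy evaluation in the manner of Minoux [11]. The next theorem counts evaluations only; the updates are performed in exact real arithmetic.

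**Theorem 3.** *Let $f$ be as in Theorem 1, $p\ge2$ and $0<\varepsilon<1$. A deterministic algorithm finds a set $\bar X$ of size $p$ with $f(\bar X)\le(1+\varepsilon)\rho_0f(X^*)$ using $O(n\varepsilon^{-3}\log^3(p/\varepsilon))$ evaluations.*

**Proof.** Take $w,h$ from (2), and put $W=w(B)$ and $\eta=\varepsilon/20$. The algorithm returns the best of $B$ and the final sets of the chains built below. If $W=0$, then $f(B)=f(\emptyset)$ and $B$ is optimal. So assume $W>0$ and $X^*\ne B$.

*Lazy chains.* For each $x$ keep a number $\varphi(x)$, which is $0$ at the start of the chain. It is always a lower bound on the current value of $d_x(T_{i-1}+x)$. For $x\notin T_{i-1}$ put
$$\hat t_i(x)=(1-\alpha_i)w(x)+\alpha_i\varphi(x).$$
Since $t_i(x)=(1-\alpha_i)w(x)+\alpha_id_x(T_{i-1}+x)$, we have $0\le\varphi(x)\le\hat t_i(x)\le t_i(x)$.

In step (b), take $x\notin T_{i-1}$ minimizing $\hat t_i$, and evaluate $d=d_x(T_{i-1}+x)$. If $d\le(1+\eta)\varphi(x)+\eta W/p$, accept it, setting $x_i=x$ and $g_i=\hat t_i(x)$. Otherwise set $\varphi(x)=d$ and repeat.

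This is a valid choice in (b). We have $g_i\ge0$, and $\sum_ig_i\le W$ by (5). Also $t_i(x_i)-g_i\le\eta g_i+\eta W/p$, so $E\le2\eta W$.

An element is examined only when $\varphi(x)\le\hat t_i(x)\le W$. Its first rejection raises $\varphi(x)$ above $\eta W/p$, and each later rejection multiplies $\varphi(x)$ by at least $1+\eta$. So one chain takes $O(n\eta^{-1}\log(p/\eta))$ evaluations.

*Choice of guesses.* Write $y=\mathbf 1-z$ on $B$, and let $|z|$ denote the sum of the entries of $z$. Let $z^*$ be the indicator vector of $B\setminus X^*$, so that $v-y=z-z^*$ in Lemma 3. The algorithm tries every $\tau\in\{1,2,4,\dots\}$ with $\tau\le p$. We analyse the value with $\tau\le|z^*|<2\tau$.

Put $\omega_x=w(x)+W/\tau$ and start from $z_x=\tau/p$ for all $x\in B$. Repeat the following $\lceil(2+3\ln p)/\eta^2\rceil$ times. Build a lazy chain for $y=\mathbf 1-z$, and replace $z$ by $z'$, where
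$$\tilde z_x=z_x\exp(-\eta\sigma_x/\omega_x),\qquad z'_x=\min\{1,\ \tilde z_x\exp(\mu/\omega_x)\},$$
and $\mu\ge0$ is the least number for which $|z'|\ge\tau$.

In every round $m_i\ge p-y(B)=|z|\ge\tau$. By (3), $0\le\sum_i\delta_ig_i\le W/|z|$. Hence $|\sigma_x|\le w(x)+W/|z|$, which gives
$$|\sigma_x|\le\omega_x,\qquad\sum_{x\in B}z_x|\sigma_x|\le2W.\tag{7}$$

Consider the potential
$$\Psi(z)=\sum_{x\in B}\omega_x\,(z_x-z_x^*-z_x^*\ln z_x)\ge0.$$
Initially $\Psi\le\frac\tau p\sum_x\omega_x+\ln p\sum_x\omega_xz_x^*\le(2+3\ln p)W$. From (7) and the inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$, we get
$$\Psi(\tilde z)-\Psi(z)\le-\eta\,\sigma\cdot(z-z^*)+2\eta^2W.$$
From $a-b\le a\ln(a/b)$ for $a,b>0$, we get
$$\Psi(z')-\Psi(\tilde z)\le\sum_x(z'_x-z_x^*)\,\omega_x\ln\frac{z'_x}{\tilde z_x}\le\mu\,(|z'|-|z^*|)\le0.$$
The middle inequality holds because $\omega_x\ln(z'_x/\tilde z_x)\le\mu$, with equality unless $z'_x=1\ge z_x^*$. The last holds because $\mu=0$ or $|z'|=\tau$.

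Summing over the rounds shows that some round has $\sigma\cdot(z-z^*)\le3\eta W$. By Lemmas 3 and 1, its chain satisfies
$$f(S)\le\rho_0f(X^*)+5\eta W.$$
Since $\beta_p\ge1/4$, we have $W\le w(X^*)\le(1+\kappa)f(X^*)\le4\rho_0f(X^*)$. This proves the guarantee. In total $O(\eta^{-2}\log^2p)$ chains are built, which gives the bound on evaluations. $\square$

## 4. Optimality of the Performance Guarantee

**Theorem 4.** *Fix $0<\theta<1$, integers $p\ge2$ and $0\le q\le p-2$, and a number $1\le R<\rho_q$. Suppose that a possibly randomized algorithm, for every nonnegative nondecreasing supermodular $f$ of steepness $\theta$, returns with probability at least $1/2$ a set of size $p$ and value at most $Rf(X^*)$. Then it makes $\Omega(n^{q+2})$ evaluations in the worst case, as $n\to\infty$.*

**Proof.** Let $r=p-q\ge2$. For integers $s\ge0$ put
$$\psi(s)=\begin{cases}p-s,&s\le q,\\ r(1-1/r)^{s-q},&s\ge q.\end{cases}$$
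This sequence is decreasing and convex, with $\psi(1)=p-1$ and $\psi(p)=r\beta_r\ge1/2$. For integers $0\le a\le p$ and $b\ge0$ put
$$D(a,b)=\begin{cases}\psi(a+b),&a\le q+1,\\ (p-a)(1-1/r)^b,&a\ge q.\end{cases}$$
The two formulas agree for $a=q$ and for $a=q+1$. Each is nonincreasing in both variables and has nonnegative pure and mixed second differences. A first or second difference involves at most three consecutive values of $a$, so it lies within the range of one formula. Consequently, for every $O\subseteq I$ with $|O|=p$, the set function
$$D_O(X)=D(|X\cap O|,\,|X\setminus O|)$$
is nonincreasing and supermodular.

Since $R<\rho_q$, we can choose $0<\zeta<1/2$ with
$$p(1-\theta)+\theta r\beta_r>R\,[\,p(1-\theta)+\theta\zeta\,].\tag{8}$$
Choose an integer $\ell$ with $\psi(\ell)\le\zeta$, and let $n>\ell+p$. Define
$$f_O(X)=|X|-\theta p+\theta\max\{\zeta,D_O(X)\},\qquad f_0(X)=|X|-\theta p+\theta\max\{\zeta,\psi(|X|)\}.$$

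When an element $x\notin X$ is added to $X$, the quantity $\max\{\zeta,D_O(X)\}$ drops by
$$\min\big\{D_O(X)-D_O(X+x),\ \max\{0,\,D_O(X)-\zeta\}\big\}.$$
This drop is nonnegative and nonincreasing in $X$, and it equals $1$ at $X=\emptyset$. If $|X|\ge\ell+p$, then $D_O(X)\le\psi(|X\setminus O|)\le\zeta$, so the drop is $0$. Hence $f_O$ is supermodular, with $f_O(\emptyset)=0$, $d_x(\{x\})=1-\theta$ and $d_x(I)=1$. It is therefore nonnegative and nondecreasing, and its steepness is exactly $\theta$.

Moreover, $f_O(X)=f_0(X)$ unless both $|X|<\ell+p$ and $|X\cap O|\ge q+2$. For a fixed $X$ and a uniformly random $O$, this exception has probability at most
$$\binom{\ell+p}{q+2}\Big(\frac pn\Big)^{q+2}\le\Big(\frac{p(\ell+p)}{n}\Big)^{q+2}.$$

Suppose the algorithm makes at most $N$ evaluations. Fix its random choices, run it with the answers of $f_0$ for at most $N$ evaluations, and count its output as one more evaluated set. These sets do not depend on $O$. If none of them is exceptional, the run on $f_O$ is identical. An output of size $p$ then has value $p(1-\theta)+\theta r\beta_r$, whereas $f_O(O)=p(1-\theta)+\theta\zeta$. By (8), the algorithm fails.

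Averaging over the random choices, success with probability $1/2$ requires
$$N+1\ge\frac12\Big(\frac{n}{p(\ell+p)}\Big)^{q+2}.\qquad\square$$

**Corollary.** *Fix $p\ge2$, $0<\theta<1$ and $1\le R<\rho_0$, and let $q$ be the least integer with $\rho_q\le R$. The number of evaluations needed to solve (1) within the factor $R$, for functions of steepness $\theta$, is $\Theta(n^{q+1})$. This holds for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

**Proof.** We have $1\le q\le p-1$ and $\rho_q\le R<\rho_{q-1}$. Theorems 1 and 2 give the upper bound. Theorem 4, applied with $q-1$, gives the lower bound. $\square$
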